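\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\FB}{FB}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Quadratic generalizations of monotonicity]{A nested forward-backward algorithm and a classification of the quadratic generalizations of monotonicity that admit dimension-free methods}
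\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Consider the inclusion $0\in F(u)+G(u)$ in a Hilbert space, where $F$ is maximal monotone, $G$ is $L$-Lipschitz, and a solution exists within a given distance of the starting point. We ask how far the monotonicity of $F+G$ can be weakened. We answer this for every condition that is implied by monotonicity and consists of homogeneous quadratic inequalities between two points of the graph. Under such a condition, every positive residual can be reached with a dimension-free number of forward and backward evaluations if and only if the condition excludes $-\lambda\Id$ and the $2\times2$ nilpotent Jordan block of norm $\lambda$, for all $0<\lambda\le L$. One algorithm, which knows only $L$, succeeds in all these cases. An explicit integral decides when the complexity is polynomial, gives its exponent within a factor of $4$, and decides when this exponent is the same as for monotone problems. The lower bounds hold for randomized algorithms on linear equations.

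\noindent{\bf [MSC Classification]} 47H05; 47J25; 49J40; 65K15; 68Q25}

\section{Introduction}

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Our subject is the problem of finding $u^*\in H$ with
\begin{equation}\label{inc}
0\in F(u^*)+G(u^*),
\end{equation}
where $F:H\to2^H$ is accessed through its resolvents $J_{\gamma F}=(\Id+\gamma F)^{-1}$ and $G:H\to H$ is $L$-Lipschitz. Taking for $F$ a subdifferential or a normal cone gives composite minimization, mixed variational inequalities and variational inequalities.

For monotone operators, the forward-backward method \cite{LM} was followed by Tseng's method \cite{Tseng} and by the forward-reflected-backward method \cite{MT},
\[
u_{k+1}=J_{\gamma F}(u_k-2\gamma Gu_k+\gamma Gu_{k-1}).
\]
Izuchukwu, Aphane and Aremu \cite{IAA} combined the latter with Halpern's anchoring \cite{Halpern} and two inertial terms. Tran \cite{Tran} studied the strong convergence of their method when $F$ is maximal $\mu_F$-monotone, $G$ is $\mu_G$-monotone and $\mu_F+\mu_G\ge0$. The motivation of \cite{Tran} is that very few algorithms apply to non-monotone inclusions. Under its hypothesis, however, the sum $F+G$ is still monotone.

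Several conditions that allow a non-monotone sum are known. The most studied is $\rho$-cohypomonotonicity \cite{CP,BMW}. The optimal residual rate $O(1/N)$ of the monotone case \cite{YR} persists for small $\rho L$ \cite{LK,CZ} and, up to a logarithm, for all $\rho L<1$ \cite{AKW}. Semimonotone operators are treated in \cite{EPLP}, and weakly monotone and cohypomonotone operators in the recent paper \cite{BLY}. Each of these works fixes one quadratic inequality between two points of the graph and analyzes a method under it. We know of no result that says which such conditions can be handled by some method and which cannot.

We settle this question. Let $F$ be maximal monotone, and suppose that $F+G$ has a zero and satisfies
\begin{equation}\label{family}
\langle x-x',a-a'\rangle\ge-\mu_i\|x-x'\|^2-\rho_i\|a-a'\|^2\qquad(i\in I)
\end{equation}
for all $(x,a),(x',a')$ in its graph. Here $(\mu_i,\rho_i)_{i\in I}$ is an arbitrary family of nonnegative pairs. Lemma~\ref{profile} encodes \eqref{family} by one function $d$ with $0\le d(\tau)\le\tau$, its \emph{profile}. Monotonicity corresponds to $d(\tau)=\tau$. With the normalization $L=1$, the results are as follows.
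\begin{enumerate}[(1)]
\item Every positive residual can be guaranteed in a dimension-free number of evaluations if and only if \eqref{family} fails for each of the matrices
\[
\begin{pmatrix}-\lambda&0\\0&-\lambda\end{pmatrix},\qquad
\begin{pmatrix}0&\lambda\\0&0\end{pmatrix},\qquad 0<\lambda\le1.
\]
Whenever this is so, Algorithm~\ref{alg} succeeds without knowing the condition (Theorem~\ref{dichotomy}).
\item In that case, put $\alpha=\limsup_{T\to\infty}(\log T)^{-1}\int_1^T dt/d(t)$. The exponent $p$ of the complexity as a power of $1/\varepsilon$ satisfies $\alpha\le p\le4\alpha$. Moreover, $p=1$ if and only if $\alpha=1$. The same integral governs classes of superpolynomial complexity (Theorem~\ref{rates}).
\item If quadratic conditions with nonempty interior are imposed on $F$ and $G$ separately, as in \cite{Tran}, then either they describe a monotone problem in other variables, or no dimension-free method exists (Theorem~\ref{separate}).
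\end{enumerate}
Hypotheses of other kinds lie outside this classification. Examples are weak Minty conditions \cite{DDJ}, which involve the solution, monotonicity relative to a known kernel \cite{LDT}, and gradual expansiveness \cite{Dia}.

Several ingredients come from earlier work. The planar picture behind the profile is the scaled relative graph \cite{RHY} of the inverse operator. The algorithm is a quantitative form of the classical method of continuity. Nested iterations of this kind were used for monotone equations in \cite{Gap}, and our recursion has the shape of a multigrid W-cycle. The passage from algorithms to polynomials goes back to \cite{Nem}, and our treatment of randomization follows the block Krylov idea of \cite{Chewi}. Green functions are a standard tool for linear iterations \cite{Nev}, and the failure of Krylov methods on nilpotent blocks is well known \cite{BW}.

Section~\ref{prelim} contains a polynomial inequality and the definition of the profile. Section~\ref{upper} presents and analyzes the algorithm. Section~\ref{lower} proves the lower bounds and the classification. Applications are given in Section~\ref{appl}, and Section~\ref{concl} lists what remains open.

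\section{Preliminaries}\label{prelim}

\subsection{Some notions from complex analysis}

We write $D(t,r)$ for the open disc in $\CC$ with centre $t$ and radius $r$. The \emph{hyperbolic density} of a simply connected domain $\Omega\ne\CC$ is $2|\varphi'|/(1-|\varphi|^2)$, where $\varphi$ maps $\Omega$ conformally onto $D(0,1)$. By the Schwarz--Pick lemma, it does not increase when the domain is enlarged.

\begin{lemma}\label{green}
Let $\Omega\ne\CC$ be a connected union of open discs with centres in $[0,\infty)$. Suppose that $[0,T]\subset\Omega$ and
\[
\int_0^T\frac{dt}{\dist(t,\CC\setminus\Omega)}\ge\log(3n)
\]
for an integer $n\ge1$. Let $f(s)$ be a polynomial in $1/s$ of degree at most $n$, without constant term, such that $|f|\le\varepsilon$ on $\partial\Omega$. Then $|f(s)|\le e\varepsilon$ for all $s\in\Omega$ with $|s|=T$.
\end{lemma}

\begin{proof}
The domain $\Omega$ retracts vertically onto a real interval, so it is simply connected. Take $\varphi$ as above with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ is real and increasing on $[0,T]$. Put $g=-\log|\varphi|$. The function $f\varphi^n$ is holomorphic in $\Omega$, so the maximum principle gives $|f|\le\varepsilon e^{ng}$.

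We first show that $g(T)\le1/n$. Let $s_0=x_0+iy_0\notin\Omega$ with $y_0\ge0$. Then $\Omega$ misses the rays $\{x_0+iy:|y|\ge y_0\}$. If $y_0>0$, the complement of these rays is the conformal image of the strip $|\im\zeta|<\pi/2$ under $\zeta\mapsto x_0+y_0\sinh\zeta$. The strip has density $1$ on the real axis, so its image has density $1/|t-s_0|$ at a real point $t$. If $y_0=0$, then $\Omega$ lies in a half-plane with this same density. Hence the density of $\Omega$ at $t\in[0,T]$ is at least $1/\dist(t,\CC\setminus\Omega)$. Integration gives
\[
\sigma:=\frac{1-\varphi(T)}{1+\varphi(T)}\le\frac1{3n},\qquad
g(T)=\log\frac{1+\sigma}{1-\sigma}\le3\sigma\le\frac1n.
\]

By symmetry, it remains to show that $g(Te^{i\phi})\le g(T)$ when $0<\phi\le\pi$ and $Te^{i\phi}\in\Omega$. Let $s\mapsto\hat s$ be the reflection in the line $e^{i\phi/2}\R$, and let $\Pi$ be the open half-plane bounded by this line that contains $Te^{i\phi}$. For $s\in\Pi$ and $t\ge0$ we have $|\hat s-t|\le|s-t|$. Thus $\hat s\in\Omega$ whenever $s\in\Omega\cap\Pi$, and $g(s)-g(\hat s)$ is harmonic on $\Omega\cap\Pi$. This function tends to $0$ at the points of $\Omega\cap\partial\Pi$, including the origin, where the logarithmic singularities cancel. At all other boundary points, and at infinity, its upper limit is at most $0$ because $g(s)\to0$. The maximum principle completes the proof.
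\end{proof}

\subsection{Monotone operators and two-point conditions}

For $A:H\to2^H$ we write $\gr A$ for the graph and $\zer A$ for the set of zeros. An \emph{increment} of $A$ is a pair $(x-x',a-a')$ with $(x,a),(x',a')\in\gr A$. As in \cite{DP,Tran}, $A$ is \emph{$\mu$-monotone} if $\langle x,a\rangle\ge\mu\|x\|^2$ for all its increments $(x,a)$. We use basic facts on maximal monotone operators from \cite{BC}.

Put $\Gamma(x,a)=(\|x\|^2,\langle x,a\rangle,\|a\|^2)$. This triple belongs to the cone
\[
\cG=\{(\xi,\eta,\zeta):\xi\ge0,\ \zeta\ge0,\ \eta^2\le\xi\zeta\}.
\]

\begin{definition}
A \emph{two-point condition} is a closed convex cone $\cC\subset\cG$. An operator \emph{satisfies} $\cC$ if $\Gamma(x,a)\in\cC$ for all its increments $(x,a)$. We call $\cC$ a \emph{generalized monotonicity condition} if it contains $\{(\xi,\eta,\zeta)\in\cG:\eta\ge0\}$.
\end{definition}

The map $\Gamma$ is additive under orthogonal direct sums. Convexity of the cone therefore says that the condition is preserved when two independent problems are written as one.

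\begin{definition}
Let $\cC$ be a generalized monotonicity condition and put
\[
\Sigma=\{s\in\CC:(|s|^2,-\re s,1)\in\cC\}.
\]
The \emph{profile} of $\cC$ is the function $d(\tau)=\dist(\tau,\Sigma)$, $\tau>0$.
\end{definition}

The set $\Sigma$ is closed and contains the half-plane $\re s\le0$. Hence $d$ is $1$-Lipschitz and $0\le d(\tau)\le\tau$.

\begin{lemma}\label{profile}
The generalized monotonicity conditions are exactly the conditions of the form \eqref{family}. For each of them the following hold.
\begin{enumerate}[(a)]
\item $\CC\setminus\Sigma=\bigcup_{\tau>0}D(\tau,d(\tau))$.
\item An operator satisfies $\cC$ if and only if all its increments obey
\begin{equation}\label{prof}
\|x+\tau a\|\ge d(\tau)\|a\|\qquad\text{for all }\tau>0.
\end{equation}
\item Multiplication by $z\ne0$ on $\CC=\R^2$ satisfies $\cC$ if and only if $-1/z\in\Sigma$. The matrix $\left(\begin{smallmatrix}0&\lambda\\0&0\end{smallmatrix}\right)$, $\lambda>0$, satisfies $\cC$ if and only if $\lambda\sup d\le1$.
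\end{enumerate}
\end{lemma}

\begin{proof}
Every family \eqref{family} defines a generalized monotonicity condition. Conversely, $\cC$ is an intersection of half-spaces $c_1\xi+c_2\eta+c_3\zeta\ge0$. Since $\cC$ contains $(1,0,0)$ and $(0,0,1)$, we have $c_1,c_3\ge0$. If $c_2\le0$, the inequality holds on all of $\cG$ and can be dropped. Dividing the remaining inequalities by $c_2$ gives \eqref{family}.

It follows that $\CC\setminus\Sigma$ is the union of the sets $\{\re s>\mu_i|s|^2+\rho_i\}$. Each of these is empty, a disc with positive centre, or a half-plane that is a union of such discs. A disc $D(\tau,r)$ that misses $\Sigma$ has $r\le d(\tau)$. This proves (a).

For an increment with $a=0$, both conditions in (b) hold. If $a\ne0$, choose $s\in\CC$ with
\begin{equation}\label{point}
|s|=\|x\|/\|a\|,\qquad \re s=-\langle x,a\rangle/\|a\|^2.
\end{equation}
Then $\|x+\tau a\|=|s-\tau|\,\|a\|$, and $\Gamma(x,a)\in\cC$ if and only if $s\in\Sigma$. So (b) follows from (a).

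For multiplication by $z$ we may take $s=-1/z$. For a matrix $B$ with $\Id+\tau B$ invertible, \eqref{prof} reads
\begin{equation}\label{matrix}
d(\tau)\,\|B(\Id+\tau B)^{-1}\|\le1.
\end{equation}
If $B^2=0$, then $B(\Id+\tau B)^{-1}=B$. This proves (c).
\end{proof}

\begin{remark}\label{examples}
For $\sigma>0$, the profile of $(-\sigma)$-monotonicity is the positive part of $\min\{\tau,1/\sigma-\tau\}$. The profile of $\rho$-cohypomonotonicity, $\langle x,a\rangle\ge-\rho\|a\|^2$, is the positive part of $\tau-\rho$. For $0\le\delta<1$, the angle condition $\langle x,a\rangle\ge-\delta\|x\|\|a\|$ has profile $\tau\sqrt{1-\delta^2}$. The differential form of this last condition was studied in \cite{KO}.
\end{remark}

\section{Algorithm and convergence analysis}\label{upper}

From now on $A=F+G$ and $L=1$. The general case follows by dividing both operators by $L$, which replaces $d(\tau)$ by $L\,d(\tau/L)$. Fix $\gamma=1/4$. For $x,v\in H$, a \emph{forward-backward step} computes the pair $\FB(x,v)=(x',a')\in\gr A$ given by
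\[
x'=J_{\gamma F}(v-\gamma Gx),\qquad a'=\frac{v-x'}{\gamma}+Gx'-Gx.
\]
We store the value of $G$ with each pair, so a step costs one resolvent and one new evaluation of $G$.

A grid $\gamma=\tau_0<\dots<\tau_m$, with $h_j=\tau_{j+1}-\tau_j$, defines procedures $S_0,\dots,S_m$. Each takes a pair $(x,a)\in\gr A$ and a target $v\in H$, and returns a pair in $\gr A$. The procedure $S_0$ returns $\FB(x,v)$. The procedure $S_{j+1}$ performs the update
\begin{equation}\label{update}
(x',a')=S_j\big((x,a),\,v-h_ja\big)
\end{equation}
twice, the second time starting from the result of the first. After each of the two updates it makes the test
\begin{equation}\label{test}
\|x'+\tau_{j+1}a'-v\|\le\tfrac12\|x+\tau_{j+1}a-v\|.
\end{equation}

\begin{algorithm}\label{alg}
Choose an anchor $w\in H$. For $T=1,2,\dots$, perform the following stage.
\begin{enumerate}[1.]
\item Take the grid $\{\gamma,T\}$ and the pair $(x,a)=\FB(w,w)$.
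\item Replace $(x,a)$ by $S_m((x,a),w)$, where $m$ is the current number of grid intervals. Do this $k_T=2+\lceil\log_2T\rceil$ times. As soon as a test \eqref{test} fails, add the midpoint of $[\tau_j,\tau_{j+1}]$ to the grid and start the current replacement again.
\item Output $(u_T,a_T)=(x,a)$.
\end{enumerate}
\end{algorithm}

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}[(1)]
\item $F$ is maximal monotone and $G$ is $1$-Lipschitz.
\item $A=F+G$ satisfies a generalized monotonicity condition $\cC$ with profile $d$.
\item There is $u^*\in\zer A$ with $\|w-u^*\|\le R$.
\end{enumerate}
\end{assumption}

\begin{remark}
A maximal $\mu_F$-monotone operator $F$ is covered by passing to $F-\mu_F\Id$ and $G+\mu_F\Id$ and rescaling. The algorithm uses neither $\cC$ nor $R$.
\end{remark}

By (1), $A$ is $(-1)$-monotone. Hence, by Remark~\ref{examples}, its increments satisfy \eqref{prof} with $d$ replaced by
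\[
\tilde d(\tau)=\max\{d(\tau),\min\{\tau,1-\tau\}\}.
\]
This function is $1$-Lipschitz, is at most $\tau$, and equals $d$ on $[1,\infty)$. Put
\[
\ell(T)=\int_1^T\frac{dt}{d(t)},\qquad c_0=\int_\gamma^1\frac{dt}{\tilde d(t)}.
\]
Then $\ell(T)\ge\log T$ and $c_0\ge\log4$, and $c_0$ is finite if $d(1)>0$. The letter $C$ denotes constants that depend only on $\cC$.

A \emph{$\tau$-solver of cost $c$} is a procedure that, given $(x,a)\in\gr A$ and $v\in H$, uses at most $c$ forward-backward steps and returns $(x',a')\in\gr A$ with
\begin{equation}\label{solver}
\|x'+\tau a'-v\|\le\tfrac14\|x+\tau a-v\|.
\end{equation}
Assumption~\ref{ass} is in force in the next three lemmas.

\begin{lemma}\label{short}
\leavevmode
\begin{enumerate}[(a)]
\item $S_0$ is a $\gamma$-solver of cost $1$.
\item Suppose that $h_j\le\tilde d(\tau_j)/5$ and that the call of $S_j$ in \eqref{update} achieves \eqref{solver} for $\tau=\tau_j$ and its own target. Then the test \eqref{test} is passed.
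\item If $\tilde d>0$ on $[\tau,\tau']$, a $\tau$-solver of cost $c$ yields a $\tau'$-solver of cost $2c\exp\big(3.9\int_\tau^{\tau'}dt/\tilde d(t)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $x=J_{\gamma F}(x+\gamma a-\gamma Gx)$, and $J_{\gamma F}$ is nonexpansive. Hence $\|x'-x\|\le\|x+\gamma a-v\|$. The claim follows from $x'+\gamma a'-v=\gamma(Gx'-Gx)$.

(b) Put $r=x+\tau_ja-(v-h_ja)$ and $r'=x'+\tau_ja'-(v-h_ja)$. Then $r=x+\tau_{j+1}a-v$ and $\|r'\|\le\|r\|/4$. The profile inequality gives
\[
\tilde d(\tau_j)\|a'-a\|\le\|r'-r\|\le\tfrac54\|r\|.
\]
Therefore $\|x'+\tau_{j+1}a'-v\|=\|r'+h_j(a'-a)\|\le\|r\|/2$.

(c) Cover $[\tau,\tau']$ by consecutive intervals $[t,t+\tilde d(t)/5]$, shortening the last one. By the argument for (b), two updates turn a solver at the left end of an interval into a solver at its right end. So each interval doubles the cost. Since $\tilde d$ is $1$-Lipschitz, the integral of $1/\tilde d$ over each full interval is at least $\log(6/5)$. Finally, $\log2/\log(6/5)<3.9$.
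\end{proof}

Where the profile is close to that of a monotone operator, an anchored iteration allows a much longer move.

\begin{lemma}\label{long}
Let $K\ge2$ be an integer, and suppose that $t-d(t)\le\tau/2$ for $t=2K\tau$. Then a $\tau$-solver of cost $c$ yields a $K\tau$-solver of cost $6K\lceil\log_4(8K)\rceil c$.
\end{lemma}

\begin{proof}
Put $\vartheta=1-1/(2K)$. The set $\{s:|s-\tau|<\vartheta|s|\}$ is the disc with diameter $(\tau/(1+\vartheta),2K\tau)$. It lies in $D(t,d(t))$, so it misses $\Sigma$. By \eqref{point}, every increment $(y,b)$ of $A$ satisfies $\|y+\tau b\|\ge\vartheta\|y\|$. Consequently,
\begin{equation}\label{almost}
(K-1)\|y\|\le(K-\tfrac12)\|y+\tau b\|.
\end{equation}

Given $(x,a)$ and $v$, put $r=x+K\tau a-v$. Apply the $\tau$-solver $\lceil\log_4(8K)\rceil$ times with the fixed target
\[
(1-1/K)x+v/K=x+\tau a-r/K.
\]
Call the result $(x',a')$, and put $P=x'-x+\tau(a'-a)$. Then $\|KP+r\|\le\|r\|/(8K)$ and
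\[
x'+K\tau a'-v=r+KP-(K-1)(x'-x).
\]
By \eqref{almost}, the norm of this vector is at most
\[
\Big[\frac1{8K}+\Big(1-\frac1{2K}\Big)\Big(1+\frac1{8K}\Big)\Big]\|r\|\le\Big(1-\frac1{4K}\Big)\|r\|.
\]
Repeating this construction $6K$ times gives a factor of at most $e^{-3/2}<1/4$.
\end{proof}

\begin{lemma}\label{accuracy}
Let $T\ge1$. Starting from $\FB(w,w)$, make $k$ updates that satisfy \eqref{solver} with $\tau=T$ and $v=w$. The resulting pair satisfies
\[
\|x+Ta-w\|\le4^{2-k}TR,\qquad d(T)\|a\|\le(1+4^{2-k}T)R.
\]
For $k=2+\lceil\log_2T\rceil$, these bounds are at most $R/T$ and $2R$.
\end{lemma}

\begin{proof}
Let $(x_0,a_0)=\FB(w,w)$. Since $u^*=J_{\gamma F}(u^*-\gamma Gu^*)$, we have $\|x_0-u^*\|\le5R/4$. Hence $\|x_0-w\|\le9R/4$ and $\|a_0\|\le5\|x_0-w\|$, so that $\|x_0+Ta_0-w\|\le16TR$. This gives the first bound. The second follows from \eqref{prof} applied to the increment $(x-u^*,a)$.
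\end{proof}

\begin{theorem}\label{universal}
Let Assumption~\ref{ass} hold, with $d>0$ on $[1,\infty)$. Then Algorithm~\ref{alg} completes its first $T$ stages within $Ce^{10\ell(T)}$ forward-backward steps, and
\[
a_T\in F(u_T)+G(u_T),\qquad\|a_T\|\le\frac{2R}{d(T)}.
\]
If $F+G$ is monotone, then $u_T$ converges strongly to the projection of $w$ onto $\zer(F+G)$.
\end{theorem}

\begin{proof}
Every completed call of $S_j$ achieves \eqref{solver} with $\tau=\tau_j$. For $j=0$ this is Lemma~\ref{short}(a), and for $j\ge1$ it follows from the two tests that the call has passed. By Lemma~\ref{short}(b), a test can fail only on an interval with $\tilde d(\tau_j)<5h_j$. On such an interval $\tilde d<6h_j$, so the integral of $1/\tilde d$ over each half exceeds $1/12$.

After the first failure in a stage, every grid interval is such a half. Thus, in the first $T$ stages, the grid never has more than $M=12(c_0+\ell(T))$ intervals. Each stage has at most $M$ failures, so it starts at most $k_T+M$ replacements. Each replacement uses at most $2^M$ steps. The total is at most
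\[
T\big(1+(k_T+M)2^M\big)\le Ce^{10\ell(T)},
\]
because $\log T\le\ell(T)$ and $1+12\log2<10$. The residual bound is Lemma~\ref{accuracy}.

Suppose that $A$ is monotone. The sum $F+(G+\Id)$ is maximal monotone, so $A+2\Id$ is onto and $A$ is maximal monotone. Since $u_T=J_{TA}(u_T+Ta_T)$, Lemma~\ref{accuracy} gives $\|u_T-J_{TA}w\|\le R/T$. For a maximal monotone operator with a zero, $J_{TA}w$ converges strongly to $P_{\zer A}w$ as $T\to\infty$ \cite[Chapter~23]{BC}.
\end{proof}

\section{Lower bounds and classification}\label{lower}

In this section $H=\ell^2$, $w=0$ and $R=1$. An $N$-step algorithm makes at most $N$ evaluations of $G$ and at most $N$ evaluations of resolvents of $F$, and then returns a point $u$. It may know $\cC$, it may be randomized, and it may choose its queries and its output by any measurable rule. Define
\[
\cE_N=\inf_{\text{$N$-step algorithms}}\ \sup_{(F,G)}\ \mathbb E\,\dist\big(0,F(u)+G(u)\big),
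\]
where $(F,G)$ ranges over the problems satisfying Assumption~\ref{ass}. Put $N(\varepsilon)=\inf\{N:\cE_N\le\varepsilon\}$. The upper bounds below come from Section~\ref{upper} and hold in every Hilbert space.

Let $\mathcal B$ be the compact set of real $2\times2$ matrices of norm at most $1$ that satisfy $\cC$. Let $\mathcal Q_N$ be the set of real polynomials $q$ of degree at most $N+1$ with $q(0)=0$ and $q'(0)=1$.

\begin{lemma}\label{krylov}
We have $\cE_N\ge e_N:=\inf_{q\in\mathcal Q_N}\max_{B\in\mathcal B}\|q(B)\|$. This remains true if only problems with $F=0$ and $G$ affine of finite rank are allowed.
\end{lemma}

\begin{proof}
Let $\nu$ range over the probability measures on the compact set of pairs $(B,y)$, where $B\in\mathcal B$ and $y$ is a unit vector. The integral $\int\|q(B)y\|^2d\nu$ is convex in $q$, and affine and weakly continuous in $\nu$. By the minimax theorem \cite{Fan}, some $\nu$ makes it at least $e_N^2$ for all $q\in\mathcal Q_N$. Only finitely many moments of $\nu$ are involved, so by Carath\'eodory's theorem we may take $\nu=\sum_i\theta_i\delta_{(B_i,y_i)}$ with finite support. Put $B=\bigoplus_iB_i$ and $y=\bigoplus_i\sqrt{\theta_i}\,y_i\in\R^k$. Then
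\[
\|y\|=1,\qquad\|q(B)y\|\ge e_N\quad\text{for all }q\in\mathcal Q_N.
\]

Take $m$ large, and identify the space $E$ of real $k\times m$ matrices, with the Frobenius norm, with a subspace of $H$. Let $B$ act on $E$ by left multiplication. Fix a unit vector $v\in\R^m$ and put $X^*=yv^{\mathsf T}$. For a Haar-distributed orthogonal map $U$ of $E$, set
\[
F=0,\qquad Gx=U^{-1}B(UP_Ex-X^*).
\]
The linear part of $G$ is an orthogonal direct sum of copies of the $B_i$ and of a zero map. So $G$ is $1$-Lipschitz and satisfies $\cC$. It vanishes at the unit vector $U^{-1}X^*$.

Fix the random seed of an algorithm. Resolvents of $F$ give no information. Let $x_1,\dots,x_N$ be the projections onto $E$ of the queries to $G$, and let $x_{N+1}$ be that of the output. We expose $U$ gradually. Before step $i$ it has been exposed on
\[
V_i=\operatorname{span}\{x_j,Gx_j:j<i\},
\]
and $x_i$ is determined by what has been exposed. By invariance of Haar measure, $U$ is conditionally a uniformly random isometry from $V_i^\perp$ onto $(UV_i)^\perp$. The image of the component of $x_i$ in $V_i^\perp$ can therefore be generated by projecting and rescaling a standard Gaussian matrix $Z_i\in E$ that is independent of the past. Thus $Ux_i\in UV_i+\R Z_i$. Now $UGx_i=B(Ux_i-X^*)$ is known, and we expose its preimage $Gx_i$ using independent randomness.

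Let $W\subset\R^m$ be the span of the rows of $Z_1,\dots,Z_{N+1}$. By induction, every element of $UV_i+\R Z_i$ has the form $r(B)X^*+Y$, where $r$ is a polynomial of degree at most $i-1$ with $r(0)=0$, and the rows of $Y$ lie in $W$. Hence
\[
UGx_{N+1}=-q(B)X^*+BY
\]
for some such $Y$ and some $q\in\mathcal Q_N$. Projecting the rows onto $W^\perp$ gives $\|Gx_{N+1}\|\ge e_N\|P_{W^\perp}v\|$. The law of $W$ is rotation invariant and $\dim W\le k(N+1)$, so
\[
\mathbb E\|P_{W^\perp}v\|\ge\mathbb E\|P_{W^\perp}v\|^2\ge1-k(N+1)/m.
\]
Average over the seed and let $m\to\infty$.
\end{proof}

The lower bound is expressed through the following majorant of the profile:
\[
\bar d(T)=\max\Big\{1,\ \sup_{t>0}d(t)\min\{1,T/t\}\Big\},\qquad T\ge1.
\]
The function $\bar d$ is nondecreasing, $\bar d(T)/T$ is nonincreasing, and $d(T)\le\bar d(T)\le T$.

\begin{theorem}\label{lowerbound}
Let $\cC$ be a generalized monotonicity condition and let $T\ge2$. Suppose that $d$ has a zero in $[1,T]$, or that $\log(N+1)\le\int_2^Tdt/d(t)$. Then
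\[
\cE_N\ge e_N\ge\frac1{4e\,\bar d(T)}.
\]
\end{theorem}

\begin{proof}
Fix $q\in\mathcal Q_N$ and put $\varepsilon=\max_{B\in\mathcal B}\|q(B)\|$. Lemma~\ref{profile}(c) gives
\begin{equation}\label{normal}
|q(-1/s)|\le\varepsilon\qquad\text{for all }s\in\Sigma_1:=\Sigma\setminus D(0,1).
\end{equation}

\emph{Step 1: $|q(z)|\le e\varepsilon$ for $|z|=1/T$.} Suppose first that $d(t)=0$ for some $t\in[1,T]$. If $|s|=t$, then $|s-\tau|\ge|t-\tau|\ge d(\tau)$ for all $\tau>0$, so $s\in\Sigma_1$. The claim follows from \eqref{normal} and the maximum principle on the disc $|z|\le1/t$.

Now suppose that $d>0$ on $[1,T]$. Let $\Omega$ be the component of $\CC\setminus\Sigma_1$ that contains $[0,T]$. By Lemma~\ref{profile}(a), it is a union of discs with centres in $[0,\infty)$. Write $d_1(t)=\dist(t,\CC\setminus\Omega)$. Since $i\in\Sigma_1$,
\[
\int_0^2\frac{dt}{d_1(t)}\ge\int_0^2\frac{dt}{\sqrt{1+t^2}}>1.44.
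\]
For $t\in[2,T]$, let $s_0$ be a point of $\Sigma$ nearest to $t$. If $|s_0|\ge1$, then $d_1(t)\le d(t)$. Otherwise $\re s_0+i\in\Sigma_1$, so $d_1(t)^2\le d(t)^2+1$, and also $d(t)\ge t-1$. In both cases
\[
\frac1{d_1(t)}\ge\frac1{d(t)}-\frac1{2(t-1)^3}.
\]
It follows that
\[
\int_0^T\frac{dt}{d_1(t)}\ge1.44-\frac14+\log(N+1)\ge\log\big(3(N+1)\big).
\]
By Lemma~\ref{green}, $|q(-1/s)|\le e\varepsilon$ at the points of the circle $|s|=T$ that lie in $\Omega$. A disc with nonnegative centre that meets this circle contains $T$. So all other points of the circle lie in $\Sigma_1$, where \eqref{normal} applies.

\emph{Step 2: a sharper bound for the imaginary part.} Put $r=\bar d(T)$, and let $z=e^{i\phi}/T$ with $0<\phi<\pi$. We claim that
\begin{equation}\label{imag}
T\sin\phi\,|\im q(z)|\le2er\varepsilon.
\end{equation}
If $T\sin\phi\le2r$, this follows from Step 1. Otherwise put
\[
b=\frac{\sin^2\phi}{2r}>\im z,\qquad
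B=\begin{pmatrix}\re z&b\\-(\im z)^2/b&\re z\end{pmatrix}.
\]
The eigenvalues of $B$ are $z$ and $\bar z$. For $\tau\ge0$,
\[
B(\Id+\tau B)^{-1}=\frac{B+\tau|z|^2\Id}{|1+\tau z|^2}.
\]
The diagonal entries of the numerator equal $\re\big(\bar z(1+\tau z)\big)$, and its off-diagonal part has norm $b$. With $M=\max\{1,\tau/T\}$ we have $|1+\tau z|\ge M\sin\phi$. Therefore
\[
\|B(\Id+\tau B)^{-1}\|\le\frac1{TM\sin\phi}+\frac b{M^2\sin^2\phi}\le\frac1{rM}.
\]
By the definition of $\bar d$, we have $d(\tau)\le rM$, so \eqref{matrix} holds. Taking $\tau=0$ gives $\|B\|\le1$. Hence $B\in\mathcal B$. The upper right entry of $q(B)$ is
\[
b\,\frac{\im q(z)}{\im z}=\frac{T\sin\phi}{2r}\,\im q(z),
\]
and its modulus is at most $\varepsilon$. This proves \eqref{imag}.

\emph{Step 3.} Since $q$ has real coefficients, \eqref{imag} yields
\[
1=q'(0)=\frac2\pi\int_0^\pi T\sin\phi\,\im q(e^{i\phi}/T)\,d\phi\le4er\varepsilon.
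\]
The theorem now follows from Lemma~\ref{krylov}.
\end{proof}

\begin{theorem}\label{dichotomy}
Let $\cC$ be a generalized monotonicity condition with profile $d$, and let $L=1$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\cE_N\to0$ as $N\to\infty$.
\item For every $\lambda\in(0,1]$, neither $-\lambda\Id$ nor $\left(\begin{smallmatrix}0&\lambda\\0&0\end{smallmatrix}\right)$ satisfies $\cC$.
\item $d$ is positive on $[1,\infty)$ and unbounded.
\end{enumerate}
When they hold, the smallest residual output by Algorithm~\ref{alg} within $N$ steps tends to $0$, uniformly over all problems satisfying Assumption~\ref{ass} with $R=1$.
\end{theorem}

\begin{proof}
Lemma~\ref{profile}(c) shows that (ii) and (iii) are equivalent. If (iii) holds, then $d$, being $1$-Lipschitz, is unbounded on the integers. Theorem~\ref{universal} then gives the last assertion, and with it (i).

Suppose that (iii) fails. If $d$ has a zero in some $[1,T]$, $T\ge2$, then Theorem~\ref{lowerbound} gives $\cE_N\ge1/(4eT)$ for all $N$. If $d$ is bounded, then $\mathcal B$ contains the nilpotent block $B$ of norm $\min\{1,1/\sup d\}$. Since $q(B)=B$ for all $q\in\mathcal Q_N$, Lemma~\ref{krylov} gives
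\begin{equation}\label{floor}
\cE_N\ge\min\{1,1/\sup d\}\qquad\text{for all }N.
\end{equation}
In both cases (i) fails.
\end{proof}

\begin{theorem}\label{rates}
Suppose that the conditions of Theorem~\ref{dichotomy} hold. Define $p,\alpha\in[0,\infty]$ by
\[
p=\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)},\qquad
\alpha=\limsup_{T\to\infty}\frac{\ell(T)}{\log T}.
\]
\begin{enumerate}[(a)]
\item For all $T\ge2$,
\[
N\Big(\frac2{d(T)}\Big)\le Ce^{4\ell(T)},\qquad
1+N\Big(\frac1{11\,\bar d(T)}\Big)\ge e^{\ell(T)-\ell(2)}.
\]
We have $\bar d(T)\le2d(T)$ along a sequence on which $d(T)\to\infty$. If $d$ is comparable to a concave function on $[1,\infty)$, then $\bar d(T)\le Cd(T)$ for all $T\ge2$.
\item $1\le\alpha\le p\le4\alpha$. In particular, the complexity is polynomial if and only if $\ell(T)=O(\log T)$. The corresponding exponent of Algorithm~\ref{alg} is at most $10\alpha$.
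\item $p=1$ if and only if $\alpha=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Lemma~\ref{short} gives a $T$-solver of cost $Ce^{3.9\ell(T)}$. By Lemma~\ref{accuracy}, applying it $2+\lceil\log_2T\rceil$ times reaches the residual $2/d(T)$. Since $\log T\le\ell(T)$, the first bound follows. The second is Theorem~\ref{lowerbound}, because $4e<11$.

For large $T_0$, choose $T$ with $2d(T)\min\{1,T_0/T\}\ge\bar d(T_0)$. Then $d(T)\to\infty$ as $T_0\to\infty$, and
\[
\bar d(T)\le\max\{1,T/T_0\}\,\bar d(T_0)\le2d(T).
\]
A positive concave function $\psi$ on $[1,\infty)$ is nondecreasing and satisfies $\psi(t)\le2(t/T)\psi(T)$ for $t\ge T\ge2$. This gives the last claim.

(b) The inequality $\alpha\ge1$ follows from $d(t)\le t$. The inequality $p\ge\alpha$ follows from (a) and $\bar d(T)\le T$. Now let $\alpha<\infty$. Some $t\in[1,T]$ has
\[
d(t)\ge(T-1)/\ell(T)=T^{1-o(1)}.
\]
By (a), a residual $T^{-1+o(1)}$ is therefore reached in $T^{4\alpha+o(1)}$ steps. Hence $p\le4\alpha$. For Algorithm~\ref{alg}, apply Theorem~\ref{universal} to the stage $\lfloor t\rfloor$.

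(c) By (b), it suffices to show that $\alpha=1$ implies $p\le1$. If $\alpha=1$, then
\[
X(T):=\int_1^T\Big(\frac1{d(t)}-\frac1t\Big)dt=o(\log T),
\]
and the integrand is nonnegative. Fix an integer $K\ge2$. Call an index $i\ge0$ \emph{good} if Lemma~\ref{long} applies with $\tau=K^i$, and \emph{bad} otherwise. The function $t-d(t)$ is nondecreasing. So, if $i$ is bad, then
\[
\frac1{d(t)}-\frac1t\ge\frac{K^i}{2t^2}\qquad\text{on }[2K^{i+1},4K^{i+1}].
\]
Each such interval contributes at least $1/(8K)$ to $X$, and these intervals do not overlap. Thus the number of bad indices $i<n$ is at most $8KX(4K^n)=o(n)$.

Start from a $1$-solver, and pass from $K^i$ to $K^{i+1}$ by Lemma~\ref{long} if $i$ is good and by Lemma~\ref{short}(c) if $i$ is bad. A bad index multiplies the cost by at most $2K^4\exp\big(4X(K^{i+1})-4X(K^i)\big)$. We obtain a $K^n$-solver of cost
\[
\big(6K\lceil\log_4(8K)\rceil\big)^ne^{o(n)}.
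\]
If $n$ is good, then $d(K^n)\ge K^n/2$, so $O(n)$ applications of this solver give a residual of at most $4K^{-n}$. The first good index after $n$ is $n+o(n)$. Hence
\[
p\le\log_K\big(6K\lceil\log_4(8K)\rceil\big).
\]
Let $K\to\infty$.
\end{proof}

So far the hypothesis has been placed on the sum. We now consider hypotheses placed on each operator, as in \cite{Tran,EPLP}. Assumption~\ref{ass} is not imposed in the next theorem.

\begin{theorem}\label{separate}
Let $\cC_F$ and $\cC_G$ be two-point conditions with nonempty interior in $\R^3$. At least one of the following holds.
\begin{enumerate}[(i)]
\item There are reals $b_1,\dots,b_4$ with $b_1b_4\ne b_2b_3$ such that, whenever $F$ satisfies $\cC_F$ and $G$ satisfies $\cC_G$, the operators defined by
\begin{align*}
\gr\tilde F&=\{(b_1x+b_2f,\ b_3x+b_4f):(x,f)\in\gr F\},\\
\gr\tilde G&=\{(b_1x-b_2Gx,\ -b_3x+b_4Gx):x\in H\}
\end{align*}
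are monotone. Problem \eqref{inc} is then equivalent to $0\in\tilde F(y)+\tilde G(y)$.
\item There are $b>0$ and a bounded linear $F$ satisfying $\cC_F$ with the following property. For every $N$, no $N$-step algorithm, even one that knows $F$, guarantees an expected residual below $b$ by a fixed margin for all Lipschitz $G$ satisfying $\cC_G$ for which $F+G$ has a zero in the closed unit ball.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cC_G^-=\{(\xi,-\eta,\zeta):(\xi,\eta,\zeta)\in\cC_G\}$ be the condition satisfied by $-G$. Suppose that the interiors of $\cC_F$ and $\cC_G^-$ are disjoint. Then some nonzero linear form is nonnegative on $\cC_F$ and nonpositive on $\cC_G^-$. It takes both signs on $\cG$, so the associated binary quadratic form is indefinite. Its value at $\Gamma(x,a)$ therefore factors as $\langle b_1x+b_2a,b_3x+b_4a\rangle$ with $b_1b_4\ne b_2b_3$. This gives the monotonicity of $\tilde F$ and $\tilde G$. One invertible linear map carries $\gr F$ onto $\gr\tilde F$ and $\gr(-G)$ onto $\gr(-\tilde G)$, so the two problems are equivalent.

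Otherwise the interiors share a point $(1,\eta,\zeta)$ with $\zeta>\eta^2$. Let $Q$ be an orthogonal operator on $H$ with $Q^*=-Q$, and put $F=\eta\Id+\sqrt{\zeta-\eta^2}\,Q$. Then $\Gamma(x,Fx)=\|x\|^2(1,\eta,\zeta)$, so $F$ satisfies $\cC_F$. If $b>0$ is small, then $G=-F+bG_0$ satisfies $\cC_G$ for every $1$-Lipschitz map $G_0$. Since $F+G=bG_0$, an algorithm for these problems is an algorithm for arbitrary $1$-Lipschitz equations $G_0(u)=0$. By \eqref{floor} for $\cC=\cG$, which was proved using equations only, its worst-case expected residual is at least $b$.
\end{proof}

\begin{remark}
Let $\cC_F$ be $\mu_F$-monotonicity, and let $\cC_G$ be $\mu_G$-monotonicity together with $L$-Lipschitz continuity, where $-L\le\mu_G<L$. If $\mu_F+\mu_G<0$, choose $\max\{\mu_F,-L\}<\eta<-\mu_G$ and $\eta^2<\zeta<L^2$. Then $(1,\eta,\zeta)$ is a common interior point, so (ii) holds. Thus the hypothesis $\mu_F+\mu_G\ge0$ of \cite{Tran} is necessary for a dimension-free method to exist.
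\end{remark}

\section{Applications}\label{appl}

We keep the normalization $L=1$.

\subsection{Application to particular conditions}

For $c>0$ and $\theta\in[-1,1]$, consider the condition on increments
\[
\langle x,a\rangle\ge-c\,\|x\|^{1-\theta}\|a\|^{1+\theta}.
\]
It is a generalized monotonicity condition, because weighted geometric means are concave. It joins weak monotonicity ($\theta=-1$) to cohypomonotonicity ($\theta=1$). Here $\Sigma=\{\re s\le c|s|^{1-\theta}\}$, so $d(\tau)=0$ exactly when $\tau^\theta\le c$. Theorems~\ref{dichotomy} and~\ref{rates} give three cases.
\begin{itemize}
\item If $\theta<0$ or $c\ge1$, then $\cE_N$ does not tend to $0$.
\item If $\theta=0$ and $c<1$, then $\alpha=(1-c^2)^{-1/2}$. The complexity is polynomial, with exponent greater than $1$.
\item If $\theta>0$ and $c<1$, then $d(\tau)\ge\tau-c(2\tau)^{1-\theta}$. Hence $\alpha=1$ and $N(\varepsilon)=\varepsilon^{-1+o(1)}$.
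\end{itemize}

Slower rates also occur. For $0<\beta<1$, consider the condition
\[
\|x+\tau a\|\ge\tfrac12\tau^\beta\|a\|\qquad\text{for all }\tau\ge1.
\]
For $\tau\ge1$, the point $\tau+i\tau^\beta$ lies in none of the discs $D(t,t^\beta/2)$, $t\ge1$. Indeed, $|t-\tau|<t^\beta/2$ forces $t<2\tau$, and then $t^\beta/2<\tau^\beta$. Thus $\tau^\beta/2\le d(\tau)\le\tau^\beta$, and $\ell(T)$ has order $T^{1-\beta}$. Theorem~\ref{rates}(a) gives the exact order
\[
\cE_N\asymp(\log N)^{-\beta/(1-\beta)}.
\]
By Theorem~\ref{universal}, Algorithm~\ref{alg} attains it.

\subsection{Application to MVIP and VIP}

Consider the mixed variational inequality problem on $\R^n$ with $F=\partial f$, where $f(u)=\sum_if_i(u_i)$ and each $f_i$ is proper, convex and lower semicontinuous. Variational inequalities on boxes and complementarity problems are special cases. Suppose that $G$ is a $1$-Lipschitz $P_*(\kappa)$-mapping, the nonlinear analogue of the matrix class of \cite{KMNY}. This means that each increment $(x,a)$ satisfies
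\[
\sum_i\max\{-x_ia_i,0\}\le(1+4\kappa)\sum_i\max\{x_ia_i,0\}.
\]
Adding $\partial f$ does not decrease any product $x_ia_i$, so $F+G$ has the same property. With $\delta=2\kappa/(1+2\kappa)$, its increments therefore satisfy
\[
\langle x,a\rangle\ge-\delta\sum_i|x_ia_i|\ge-\delta\|x\|\|a\|.
\]
Thus $d(\tau)=\tau/\alpha$ with $\alpha=(1+2\kappa)/\sqrt{1+4\kappa}$. If a solution lies within distance $R$ of the anchor, Algorithm~\ref{alg} reaches the residual $\varepsilon R$ in $O(\varepsilon^{-10\alpha})$ steps. The constant depends only on $\kappa$, which the algorithm need not know.

\subsection{Application to COP}

Consider the composite optimization problem $\min(f+g)$, where $f$ is proper, convex and lower semicontinuous, and $\nabla g$ is $1$-Lipschitz. Suppose that $f+g$ is convex and has a minimizer. By Theorem~\ref{universal}, Algorithm~\ref{alg} with $F=\partial f$ and $G=\nabla g$ converges strongly to the minimizer nearest to $w$, even if $g$ is not convex.

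For $f=0$ and $g\in C^2(\R^n)$, the conditions of Theorem~\ref{dichotomy} cannot go beyond convexity. Suppose that $\nabla g$ satisfies $\cC$ and that some Hessian of $g$ has an eigenvalue $-\lambda<0$. Difference quotients along the eigenvector show that $-\lambda\Id$ satisfies $\cC$, which contradicts (ii). The success of descent methods on nonconvex functions rests on the existence of a potential, which a two-point condition does not record.

\section{Conclusion}\label{concl}

We have determined which quadratic two-point generalizations of monotonicity admit a dimension-free method for \eqref{inc}, which have polynomial complexity, and which keep the complexity exponent of monotone problems. A single algorithm covers every solvable case.

Three things are not settled here. We do not determine the exponent $p$ exactly when $1<\alpha<\infty$. For irregular profiles, the two accuracies in Theorem~\ref{rates}(a) are shown to be comparable only along a sequence. Finally, the classification concerns residuals, and strong convergence of the iterates is proved only when $F+G$ is monotone.

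\end{document}
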